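# How Label Coupling Limits Stratified Sampling for Pixel-level AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch training with the one-vs-one AUC loss asks for all $K$ classes in every batch. If the rarest class occurs in a fraction $p$ of the images, uniform sampling needs order $1/p$ images to achieve this. We determine how far any sampler can reduce this cost, in the worst case over datasets, while keeping the bias of the loss at most $\varepsilon$. The sampler sees all labels and may repeat images. It uses whole images without weights, and repeats count toward the batch size.

The answer depends on the number $s$ of classes per image. Fix $\varepsilon$ and the image size, and let $T=\min\{K,\ln(1/p)\}$ be large. For $s\le2$ the optimal batch size is $\Theta(K)$. For fixed $s\ge3$, small $\varepsilon$ and $K\le p^{-1/2}$, it is $K\exp(T^{1-\Theta(\varepsilon/s)})$. When $s$ may grow, and $K$ and the image size lie in a stated range, it jumps at $s\asymp\ln\ln(1/p)$ from $p^{-o(1)}$ to $p^{-\beta+o(1)}$, where $\beta=(\sqrt{9-8\varepsilon}-1)/2$. Both directions come from a connection between stratified sampling and depth-robust graphs.

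## 1 Introduction

AUCSeg [1] trains a segmentation model by comparing pixels of different classes. A batch supplies all the comparisons only if it contains every class. Proposition 1 of [1] shows that $O(\log(K/\delta)/p)$ uniformly sampled images suffice with probability $1-\delta$.

When each image has one label, stratified sampling reduces this to $K$. Han et al. argue that stratification fails for segmentation because an image carries several labels, and they introduce a memory bank of pasted objects instead. Their proposition concerns only uniform sampling, and their evidence against stratification concerns one particular scheme.

Covering the classes is easy, since one image per class will do. The difficulty is that an image chosen for a rare class also brings pixels of common classes, and these pixels may be unrepresentative. Diluting them takes more images, which bring further classes in turn. This leads to the following question.

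> *How small can a batch be if it must contain every class and still represent the pixel-level AUC loss?*

Our contributions concern arbitrary samplers of whole, unweighted images. They are worst-case and asymptotic.

- **Two classes per image are harmless.** For fixed accuracy and image size, $O(K)$ images suffice whatever the value of $p$ (Theorem 1).
- **Three classes per image are not.** For fixed $s\ge3$, fixed image size and small fixed $\varepsilon$, the factor $1/p$ can be replaced by $K\exp(T^{1-\Theta(\varepsilon/s)})$. This is optimal up to the constant in $\Theta$ when $K\le p^{-1/2}$ (Theorem 2). In particular, no bound polynomial in $K$ and $\ln(1/p)$ is possible.
- **Dense coupling restores a power of $1/p$.** In a range of parameters that includes polylogarithmic $K\gg\ln(1/p)$ and polylogarithmic image size, we locate the transition and find the exact exponent (Theorem 3). The exponent tends to 1 as $\varepsilon\to0$, so the $1/p$ of [1] is then essentially optimal among all samplers.

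## 2 Related Work

### 2.1 Sampling for Long-tail Learning

Instance-level multi-class AUC optimization relies on stratified batches [2]. Charte et al. [3] showed experimentally that the co-occurrence of rare and frequent labels weakens resampling. Practical responses include iterative stratification [4], repeat-factor sampling [5], loss reweighting [6] and subset selection across overlapping categories [7]. Our sampler for dense coupling shares with [5] the idea of setting an image's rate by its rarest class.

The closest earlier statement is Proposition 1 of [1]. We know of no earlier lower bound that relates batch size to AUC bias for all samplers.

### 2.2 Balanced Rounding and Depth-robust Graphs

Random rounding that preserves linear totals underlies the cube method of survey sampling [8]. Our control of correlations in Lemma 1 follows ideas of Lovett and Meka [9] and Bansal [10].

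A directed acyclic graph (DAG) is *depth-robust* if a long path survives the deletion of many vertices [12]. Valiant [11] showed how to shorten all paths in a sparse DAG, and Lemma 3 uses his bit-deletion argument. Schnitger [13] constructed constant-degree DAGs that retain paths of nearly linear length. Lemma 6 is a version of his result with explicit dependence on the degree, using edge lengths spread over all scales as in [14]. We prove it for completeness and do not claim it as a contribution. We also use degree reduction as in [15] and a theorem of [16].

## 3 Preliminaries

### 3.1 The Pixel-level AUC Loss

A dataset has $N$ images and $K\ge2$ classes. Image $i$ contains $n_{ic}$ pixels of class $c$. Each image has between 1 and $k$ labelled pixels, from at most $s\le k$ classes. Other pixels are void and are ignored. Class $c$ occurs in a fraction $p_c\ge p$ of the images. A score function $f$ assigns a vector in $[0,1]^K$ to each pixel of the dataset.

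A *weighting* is a vector $w\in[0,\infty)^N$ whose class masses $m_c(w)=\sum_iw_in_{ic}$ are all positive. Let $\mu_c^w$ give probability $w_i/m_c(w)$ to each class-$c$ pixel of image $i$. Define

$$
L_w(f)=\frac1{K(K-1)}\sum_{c\ne c'}\ \mathbb E_{x\sim\mu_c^w,\ x'\sim\mu_{c'}^w}\ \frac{\big(1-f^{(c)}(x)+f^{(c)}(x')\big)^2}{4}.
$$

With all weights equal to one, $L:=L_{\mathbf 1}$ is the square AUC loss of [1], scaled to lie in $[0,1]$.

We use two elementary bounds involving total variation. For all weightings $w,w'$ and all $\gamma>0$,

$$
|L_w(f)-L_{w'}(f)|\le\frac2K\sum_c\mathrm{TV}(\mu_c^w,\mu_c^{w'}),\tag{1}
$$

$$
\mathrm{TV}(\mu_c^w,\mu_c^{w'})\le\frac{\sum_in_{ic}\,|w_i'-\gamma w_i|}{\gamma\, m_c(w)}.\tag{2}
$$

### 3.2 Samplers

A *batch* is an integer weighting. It therefore contains every class, and $L_w$ is its usual mini-batch loss. Its size is $|w|=\sum_iw_i$.

A *sampler* is any distribution over batches, chosen with full knowledge of the dataset. The *bias* of a sampler, or of any random weighting, is

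$$
\sup_f\,|\mathbb E L_w(f)-L(f)|.
$$

For $\varepsilon\in(0,1)$, let $B^*=B^*(K,p,s,k,\varepsilon)$ be the least $B$ such that every dataset with these parameters has a sampler of bias at most $\varepsilon$ whose batches have size at most $B$. Throughout,

$$
T=\min\{K,\ln(1/p)\},\qquad \psi(g)=\frac{g+g^2}{2}.
$$

## 4 The Optimal Batch Size

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

### 4.1 Bounded Coupling

**Theorem 1 (Two classes per image).** *There is an absolute constant $C$ such that, if $s\le2$ and $(160/\varepsilon^2)^4\le K\le1/p$, then*

$$
K\le B^*\le K\,(2k/\varepsilon)^{C/\varepsilon^2}.
$$

**Theorem 2 (Three or more classes per image).** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Fix $3\le s\le k$ and $\varepsilon\le\varepsilon_0$. If $K\le p^{-1/2}$ and $T$ is large enough in terms of $s,k,\varepsilon$, then*

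$$
K\exp\!\big(T^{1-C\varepsilon/s}\big)\ \le\ B^*\ \le\ K\exp\!\big(T^{1-\varepsilon/(25s)}\big).
$$

*The upper bound needs neither $\varepsilon\le\varepsilon_0$ nor $K\le p^{-1/2}$.*

**Remark 1.** To see why three is the threshold, draw an edge $u\to v$ when the images chosen for class $u$ bring unrepresentative pixels of class $v$. Diluting these pixels makes multiplicities grow geometrically along directed paths. A bias of $\varepsilon$ lets the sampler give up on order $\varepsilon K$ classes, so the cost is exponential in the length of the longest path that remains.

A sampler can reduce to about one distinct image per class. With two classes per image, the graph is then almost a forest, and forests are easy to cut. With three, it can be depth-robust.

### 4.2 Dense Coupling

**Theorem 3 (Transition and exact exponent).** *Fix $\varepsilon\in(0,1)$ and let $p\to0$. Let $K$ and $s\le k$ vary with $p$ so that*

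$$
K/\ln(1/p)\to\infty,\qquad \ln(Kk)\le\sqrt{\ln(1/p)}.
$$

1. *If $s/\ln\ln(1/p)\to0$, then $B^*=p^{-o(1)}$.*
2. *If $s/\ln\ln(1/p)\to\infty$, then $B^*=p^{-\beta+o(1)}$, where*

$$
\beta=\beta(\varepsilon)=\frac{\sqrt{9-8\varepsilon}-1}{2}
$$

*is the solution of $\psi(\beta)=1-\varepsilon$ in $(0,1)$.*

### 4.3 Consequences for Training

**Remark 2 (Adaptive samplers).** Each lower bound in Theorems 2 and 3 gives one dataset and one score function $f$ such that *every* batch below the stated size has $L_w(f)<L(f)-\varepsilon$.

Let $f'$ have the constant loss $L(f)-\varepsilon$ on every pair. Such a function exists: give each pixel the score $1-u$ for its own class and $u$ for the others, so that every pair has loss $u^2$. Then $f'$ is better than $f$ by $\varepsilon$ on the dataset, but every small batch prefers $f$. Choosing batches adaptively cannot avoid this.

**Remark 3 (Missing classes and pasting).** These lower bounds also hold for batches that miss classes, if the missing pairs are dropped and the normalization is unchanged, as in [1].

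Pasting objects of at most $\alpha K$ classes onto void pixels changes the loss by at most $2\alpha$. For such procedures, the lower bounds therefore hold with $\varepsilon+2\alpha$ in place of $\varepsilon$, provided this value is in the theorem's range.

**Remark 4 (Weights remove the obstruction).** If real per-image weights are allowed, Lemma 2 achieves bias at most $\varepsilon$ with $\lceil1/\varepsilon\rceil K$ distinct images on every dataset. The lower bounds therefore concern the unweighted batch loss. They show that a trainer who wants small batches containing every class, on all datasets, has to change more than the sampling rule.

## 5 Conclusion

For whole, unweighted images, the number of classes per image determines how far the coverage bound of AUCSeg can be improved. In the ranges studied, the dependence on $1/p$ disappears for two classes, is subpolynomial but can exceed every polylogarithm for any fixed larger number, and becomes polynomial beyond order $\ln\ln(1/p)$ classes.

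The constants are not optimized, and our value of $\varepsilon_0$ is below $10^{-7}$. We make no claim about the batch size needed on a particular benchmark or about the running time of the samplers.

## Appendix A: Upper Bounds and Their Proofs

### A.1 Key Lemmas

The *nullity* of a set of images is the dimension of the space of linear dependencies among their count vectors $(n_{ic})_c$. A set of nullity $r$ has at most $K+r$ elements.

**Lemma 1 (Reducing the support).** *Let $w^0$ be a weighting supported on $n$ images, and let $r\ge1$ be an integer. There is a random weighting $w$ with mean $w^0$ that almost surely has the same class masses as $w^0$ and a support of nullity less than $r$. It satisfies*

$$
\sup_f|\mathbb EL_w(f)-L_{w^0}(f)|\le\frac{ns^2}{(K-1)\sqrt r}.
$$

*Proof.* Write $m_c=m_c(w^0)$. On the support of $w^0$, use the coordinates $y_i=w_i\max_c(n_{ic}/m_c)$. The weightings with masses $m_c$ form a polytope $\mathcal P$ on which $0\le y_i\le1$ and $\sum_iy_i\le K$. In particular, $\|y\|_2^2\le K$.

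Consider the laws on $\mathcal P$ with the required mean whose covariance satisfies

$$
r\Sigma\preceq(\operatorname{tr}\Sigma)I.\tag{3}
$$

This set is weakly compact and contains a point mass. Choose a law in it that maximizes $\operatorname{tr}\Sigma$.

Suppose the support has nullity at least $r$ with positive probability. Then there are a set $S$ of nullity at least $r$ and an $\eta>0$ such that the event $\mathcal E=\{y_i\ge\eta\text{ for all }i\in S\}$ has positive probability. Choose orthonormal directions $v_1,\dots,v_r$ that are supported on $S$ and preserve all class masses. On $\mathcal E$, add $\pm\eta v_j$ to $y$, with a uniform independent sign and index.

The result lies in $\mathcal P$ and has the same mean. Its covariance increases by

$$
\Pr(\mathcal E)\,\frac{\eta^2}{r}\sum_jv_jv_j^\top.
$$

This matrix satisfies (3) and has positive trace, which contradicts maximality.

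Since $\operatorname{tr}\Sigma\le K$, condition (3) gives $\|\Sigma\|_F\le K/\sqrt r$. On $\mathcal P$ the loss is a quadratic form $\sum_{i,j}a_{ij}y_iy_j$ with $0\le a_{ij}\le s^2/(K(K-1))$. Its mean differs from $L_{w^0}(f)$ by $\langle a,\Sigma\rangle$, and Cauchy–Schwarz gives the bound. ∎

**Lemma 2 (Weighted batches).**

*(a) For every weighting $w^0$ and integer $M\ge1$, there is a random weighting $w$ on at most $MK$ images, with the class masses of $w^0$, such that $\sup_f|\mathbb EL_w(f)-L_{w^0}(f)|\le1/M$.*

*(b) If $K\ge(40s^2/\varepsilon^2)^4$, there is a random weighting with the class masses of $\mathbf1$ and bias at most $\varepsilon/2$, whose support has nullity at most $\sqrt K$. In particular, it uses at most $2K$ images.*

*Proof.* (a) Average $M$ independent outputs of Lemma 1 with $r=1$. Because the masses are fixed, the loss of the average is an average of $M^2$ bilinear terms, each in $[0,1]$. The off-diagonal terms have mean $L_{w^0}(f)$, and the diagonal terms have total weight $1/M$.

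(b) Apply (a) to $\mathbf1$ with $M=\lceil4/\varepsilon\rceil$. Then apply Lemma 1 to the outcome with $r=\lceil\sqrt K\rceil$. The bias is at most $1/M+2Ms^2K^{-1/4}\le\varepsilon/2$. ∎

An *incidence* of a weighting is a pair $(i,c)$ with $w_in_{ic}>0$.

**Lemma 3 (From weights to multiplicities).** *Let $w$ be a weighting on $K\ge1$ classes with $E$ incidences, whose class masses lie within a factor $\rho$ of each other. Let $R,J\ge2$ be integers, let $\theta\in[0,1]$, and put $t=\min\{K,2+\log_R\rho\}$. There is a batch $w'$ with the same support such that*

$$
\sum_c\mathrm{TV}(\mu_c^w,\mu_c^{w'})\le\frac KJ+\theta E+\frac{kE}{R},
\qquad
\max_iw_i'\le R^{4Jt^{1-\theta}}.
$$

*Proof.* **Levels.** Divide the positive axis into cells $[R^{a+jJ},R^{a+(j+1)J})$, $j\in\mathbb Z$. Choose the offset $a\in\{0,\dots,J-1\}$ so that at most $K/J$ classes have mass less than $R$ times the lower endpoint of their cell. Discard those classes from the analysis.

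At most $t$ cells contain a class mass. List their lower endpoints as $b_0<b_1<\cdots$. Let $\lambda(c)$ be the index of the cell of class $c$. For an image $i$ in the support, let $\lambda(i)$ be the least $\lambda(c)$ among its classes. Then $w_i<R^Jb_{\lambda(i)}$.

**Deleting bits.** Write the levels with $q=\lceil\log_2t\rceil$ bits. Assign each incidence with $\lambda(i)<\lambda(c)$ to the most significant bit where the two levels differ. The $\lfloor\theta q\rfloor$ least-used bit positions receive at most $\theta E$ incidences. Discard the classes of these incidences too.

Let $\phi$ be the map that deletes those bit positions. Its values satisfy $\phi+1\le2^{q-\lfloor\theta q\rfloor}\le4t^{1-\theta}$. For an incidence of an undiscarded class, $\lambda(i)<\lambda(c)$ implies $\phi(\lambda(i))<\phi(\lambda(c))$.

**Rounding.** On the support of $w$, set

$$
w_i'=\Big\lceil R^{J\phi(\lambda(i))}\,w_i/b_{\lambda(i)}\Big\rceil\le R^{J(\phi(\lambda(i))+1)}.
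$$

This gives the bound on multiplicities.

Fix an undiscarded class $c$ with $E_c$ incidences. Put $U=R^{J\phi(\lambda(c))}\ge1$ and $\gamma=U/b_{\lambda(c)}$, so that $\gamma m_c(w)\ge RU$. Each image containing $c$ satisfies $|w_i'-\gamma w_i|\le U$:

- If $\lambda(i)=\lambda(c)$, the difference is a rounding error.
- If $\lambda(i)<\lambda(c)$, both $w_i'$ and $\gamma w_i$ lie in $[0,U]$.

By (2), class $c$ contributes at most $kE_c/R$ to the sum. Each discarded class contributes at most 1. ∎

### A.2 Proof of Theorem 1

A dataset of $K$ single-class images gives the lower bound.

For the upper bound, draw $w$ from Lemma 2(b). Put $J=\lceil24/\varepsilon\rceil$ and $R=\lceil64k/\varepsilon\rceil$. Regard each image in the support as an edge or loop on the set of classes.

Remove at most $\sqrt K$ edges so that the remaining count vectors are linearly independent, and discard the at most $2\sqrt K$ classes on the removed edges. By independence, each remaining component has no more edges than vertices. Deleting one vertex therefore makes it a forest.

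A forest on $v$ vertices splits into components of size at most $J$ after at most $v/J$ deletions: repeatedly delete a deepest vertex whose subtree has more than $J$ vertices. Apply these two steps to each component with more than $J$ vertices. This discards at most $2K/J$ further classes. The undiscarded classes now form groups of size at most $J$, and no image in the support meets two groups.

Apply Lemma 3 with $\theta=0$ to each group, keeping only its classes and the images that meet it. Give multiplicity 1 to all other images in the support. The result is a batch of size at most $2KR^{4J^2}$. There are at most $4K$ incidences in total, so the sum of total variation distances is at most

$$
2\sqrt K+\frac{3K}{J}+\frac{4kK}{R}\le\frac{\varepsilon K}{4}.
$$

By (1), the total bias is at most $\varepsilon$. ∎

### A.3 Proof of the Upper Bounds in Theorems 2 and 3(1)

In both settings $K$ is eventually large enough for Lemma 2(b). The weighting it provides has $E\le2sK$. Its masses lie in $[pN,kN]$, so $\rho\le k/p$. Apply Lemma 3 with

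$$
J=\lceil12/\varepsilon\rceil,\qquad\theta=\frac{\varepsilon}{24s},\qquad R=\lceil24sk/\varepsilon\rceil.
$$

The sum of total variation distances is at most $\varepsilon K/4$, so the total bias is at most $\varepsilon$. Hence

$$
B^*\le2K\exp\!\big(4J\,t^{1-\theta}\ln R\big),\qquad t\le\min\Big\{K,\ 3+\frac{\ln(1/p)}{\ln R}\Big\}.
$$

For fixed $s,k,\varepsilon$, use $t\le T+3$. For large $T$ this gives the upper bound of Theorem 2.

In Theorem 3(1), we eventually have $T=\ln(1/p)$ and $\ln R=O(\sqrt T)$. Put $t'=3+T/\ln R$. Then $t'\ln R=O(T)$ and $\theta\ln t'=\Omega((\ln T)/s)\to\infty$. Thus $\ln B^*\le\ln(2K)+O(T)\,(t')^{-\theta}=o(T)$. ∎

### A.4 Proof of the Upper Bound in Theorem 3(2)

Fix $b\in(\beta,1)$ and $\delta>0$ with $1-\psi(b)+5\delta<\varepsilon$. Here $T=\ln(1/p)$ eventually. Put

$$
t_c=\ln(1/p_c)\in[0,T],\qquad\Lambda=\ln(Kk/\delta)=o(T).
$$

**Choosing which classes to give up.** Let $W\subseteq[0,T]$ be a uniformly random arc of length $(1-b)T$, with the endpoints of $[0,T]$ identified. Call $c$ *clean* if $[t_c,t_c+\Lambda]$ misses $W$. Each class is clean with probability at least $b-\Lambda/T$. Fix an arc for which the fraction $g$ of clean classes is at least this large.

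**The weighting.** Let $a(t)\in[0,bT]$ be the length of $[t,T]\setminus W$. The function $t+a(t)$ is nondecreasing, and it is constant on intervals that miss $W$. Set

$$
w_i=\frac1N\max_{c:\,n_{ic}>0}e^{t_c+a(t_c)}.
$$

Class $c$ occurs in $Ne^{-t_c}$ images. Therefore $\sum_iw_i\le\sum_ce^{a(t_c)}\le Ke^{bT}$ and $1\le m_c(w)\le kKe^{bT}$.

Let $c$ be clean. Every image containing $c$ has weight at least $\gamma=e^{t_c+a(t_c)}/N$, and $\gamma m_c(\mathbf1)\ge e^{a(t_c)}$. A larger weight must come from a class $c'$ with $t_{c'}>t_c+\Lambda$, and such a class has $a(t_{c'})\le a(t_c)-\Lambda$. The excess mass of class $c$ is thus at most $kKe^{a(t_c)-\Lambda}=\delta e^{a(t_c)}$. By (2), $\mathrm{TV}(\mu_c^{\mathbf1},\mu_c^w)\le\delta$.

**The bias.** The pair loss has the form $(u+u')^2/4$ with $u,u'\in[0,1]$. Changing one argument changes it by at most $3/4$. A class pair therefore has error at most $2\delta$, $3/4+\delta$ or $1$ when it has two, one or no clean members, respectively. For every $f$,

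$$
\begin{aligned}
|L_w(f)-L(f)|&\le\tfrac32g(1-g)+(1-g)^2+2\delta+O(1/K)\\
&\le1-\psi(b)+2\delta+o(1).
\end{aligned}
$$

**The batch.** Apply Lemma 2(a) to $w$ with $M=\lceil1/\delta\rceil$, at a cost of $\delta$ in bias. Multiply the outcome by $\Gamma=MKk/\delta$ and round up. By (2) and (1), rounding costs at most $2\delta$. The total bias is eventually below $\varepsilon$, and the batch size is at most

$$
MK+\Gamma\sum_cm_c(w)=p^{-b-o(1)}
$$

or less. Letting $b\downarrow\beta$ completes the proof. ∎

## Appendix B: Lower Bounds and Their Proofs

### B.1 Preliminary Lemmas

**Lemma 4 ([16, Theorem 4.1], with edges reversed).** *For every $\eta>0$ there is a family of DAGs on $h$ vertices, with out-degree $O_\eta(\log h)$, such that deleting at most $e$ vertices leaves a path with at least $d$ vertices whenever $e+d\le(1-\eta)h$.*

For a real-valued labelling $\sigma$ of integers, an *inversion* is a pair $x<y$ with $\sigma_x\ge\sigma_y$.

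**Lemma 5.** *Let $X\subseteq[n]$ have at least $7n/8$ elements. Let $\sigma$ label $X$ with at most $D\le n/2$ distinct values. Then*

$$
V:=\sum_{\text{inversions }x<y\text{ in }X}\frac1{y-x}\ \ge\ \frac n{16}\ln\frac n{2D}.
$$

*Proof.* **An identity.** Given real points $x_1<\dots<x_m$, define

$$
\Phi_-(t)=\sum_{x_j<t}\frac1{t-x_j},\qquad\Phi_+(t)=\sum_{x_j>t}\frac1{x_j-t}.
$$

We claim that

$$
\int_{\mathbb R}\min(\Phi_-,\Phi_+)\,dt=m\ln m.\tag{4}
$$

Let $P(t)=\prod_j(t-x_j)$. The difference $\Phi_--\Phi_+=P'/P$ decreases through zero at a point $z_i$ in each gap $(x_i,x_{i+1})$. The integral over this gap is

$$
\sum_{j>i}\ln\frac{x_j-x_i}{x_j-z_i}+\sum_{j\le i}\ln\frac{x_{i+1}-x_j}{z_i-x_j}.
$$

Summing over the gaps gives $\ln\big(\prod_j|P'(x_j)|\big/\prod_{i,j}|x_j-z_i|\big)$. Since $P'(t)=m\prod_i(t-z_i)$, this equals $m\ln m$.

**Passing to ranks.** Call an interval of $[n]$ *sparse* if at least half of its elements lie outside $X$. A minimal subfamily of sparse intervals with the same union covers each point at most twice. The union therefore has at most $4\cdot n/8=n/2$ points.

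Call the other points *good*. They lie in $X$. For good $x$ and any $z\in X$, the ranks of $x$ and $z$ within $X$ differ by at least $|x-z|/2$. From now on, identify the points of $X$ with their ranks.

**Counting inversions.** Let $S$ be the set of good points with one given label, and use it to define $\Phi_\pm$. For each rank $z$, let $a_S(z)$ be the sum of $1/|x-z|$ over those $x\in S$ that form an inversion with $z$.

Every $z$ forms an inversion with all points of $S$ to its left or with all points of $S$ to its right. If $z\in S$, it does both. It follows that

$$
\min(\Phi_-(t),\Phi_+(t))\le2a_S(z)\qquad\text{for }0<|t-z|\le\tfrac12.
$$

By (4), $|S|\ln|S|\le2\sum_za_S(z)$.

Now sum over the labels. Each inversion is counted at most twice, and each time with at most twice its weight in $V$. Hence $\sum_S|S|\ln|S|\le8V$. There are at least $n/2$ good points, so by convexity the left side is at least $(n/2)\ln(n/(2D))$. ∎

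**Lemma 6.** *Fix an integer $d\ge2^{13}$. For all large $n$, there is a DAG with $2n\lceil\ln n\rceil$ vertices and out-degree at most $d$ in which deleting at most a $1/64$ fraction of the vertices always leaves a path with at least $n^{1-200/d}$ vertices.*

*Proof.* Put $\nu=\lceil\ln n\rceil$, $D=\lceil n^{1-200/d}\rceil$ and $H_n=\sum_{j\le n}1/j$. For each $x\in[n]$, take a column consisting of two sets $I_x,O_x$ of $\nu$ vertices each.

**Edges within a column.** Direct at most $d$ edges from each vertex of $I_x$ to $O_x$, so that any two subsets of size at least $\nu/64$, one on each side, are joined by an edge. Such a graph exists, because uniformly random choices fail with probability at most $4^\nu e^{-d\nu/64^2}<1$.

**Edges between columns.** Each vertex of $O_x$ makes $d$ independent draws. A draw selects $j\in[n]$ with probability $1/(jH_n)$. If $x+j\le n$, it adds an edge to a uniformly random vertex of $I_{x+j}$.

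With positive probability, the following property holds.

> (∗) For every vertex set $Z'$ of size at most $n\nu/16$ and every $\sigma:[n]\to\{0,\dots,D-1\}$, some edge joins $O_x\setminus Z'$ to $I_y\setminus Z'$ for an inversion $x<y$.

To see this, fix $Z'$ and $\sigma$. Let $X$ be the set of columns with at most $\nu/2$ vertices in $Z'$, so that $|X|\ge7n/8$. By Lemma 5, the expected number of draws that produce such an edge is at least

$$
\frac{d\nu}{4H_n}\cdot\frac n{16}\ln\frac n{2D}\ge3n\nu
$$

for large $n$. The probability that there is none is at most $e^{-3n\nu}$. There are at most $4^{n\nu}n^n\le(4e)^{n\nu}$ choices of $(Z',\sigma)$, and $4e<e^3$. Fix a graph that satisfies (∗).

**Depth.** Suppose that deleting a set $Z$ of at most $n\nu/32$ vertices leaves no path with $D$ vertices. The *depth* of a surviving vertex is the number of vertices on a longest surviving path that ends there.

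Let $\sigma_x$ be the largest $t\ge1$ such that at least $\nu/64$ surviving vertices of $I_x$ have depth at least $t$. Set $\sigma_x=0$ if there is no such $t$. Fewer than $\nu/64$ surviving vertices of $I_x$ have depth greater than $\sigma_x$. By the edges within the column, fewer than $\nu/64$ surviving vertices of $O_x$ have depth at most $\sigma_x$.

Add both kinds of exceptional vertices to $Z$. This gives a set $Z'$ of size at most $n\nu/16$. Every edge from $o\in O_x\setminus Z'$ to $i\in I_y\setminus Z'$ now satisfies

$$
\sigma_x<\operatorname{depth}(o)<\operatorname{depth}(i)\le\sigma_y,
$$

which contradicts (∗). ∎

### B.2 Key Lemma

Let $G$ be a DAG on the $K$ classes with out-degree at most $s-1$. Give its vertices heights $h(v)\in\{0,\dots,h\}$ that increase strictly along edges. Suppose each vertex has at most $\kappa$ in-neighbours of any one height, and fix an integer $Q\ge2$.

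An image of *type $v$* contains one *own* pixel of class $v$ and one *foreign* pixel of each out-neighbour of $v$. The dataset consists of $Q^{h(v)}$ images of each type $v$. It has at most $s$ labelled pixels per image, and $p_c\ge1/(KQ^h)$ for every $c$.

For a batch with $x_v$ images of type $v$, the share of own pixels in class $v$ is

$$
g_v=\frac{x_v}{x_v+\sum_{u\to v}x_u}.
$$

Set $g_v=0$ if the class is missing, and let $\bar g=\frac1K\sum_vg_v$.

**Lemma 7.** *There is a score function $f$ such that $L(f)\ge1-4\kappa/Q$ and $L_w(f)\le\psi(\bar g)$ for every batch $w$. The second bound also holds if classes are missing and their pairs are dropped.*

*Proof.* Put $u(x)=1$ on own pixels and $u(x)=0$ on foreign pixels. Give pixel $x$ the score $1-u(x)$ for its true class and $u(x)$ for all other classes. The loss of a pair is $(u(x)+u(x'))^2/4$, so the class pair $(c,c')$ has mean loss

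$$
\frac{g_c+g_{c'}+2g_cg_{c'}}{4}.
$$

The average of $g_cg_{c'}$ over distinct classes is at most $\bar g^2$, which gives $L_w(f)\le\psi(\bar g)$. Dropping pairs only lowers the loss.

In the whole dataset, $1-g_v\le\kappa\sum_{j\ge1}Q^{-j}\le2\kappa/Q$ for every $v$. Two own pixels have loss 1, so $L(f)\ge1-4\kappa/Q$. ∎

### B.3 Proof of the Lower Bound in Theorem 2

Set $\varepsilon_0=1/(1536\cdot2^{13})$ and

$$
j=\Big\lfloor\frac1{1536\varepsilon}\Big\rfloor,\qquad d=j(s-2),\qquad n=\lfloor T/\ln^2T\rfloor.
$$

Then $d\ge2^{13}$, and $400/d\le C\varepsilon/s$ for an absolute constant $C$.

**The graph.** Take the DAG of Lemma 6 and replace each vertex by a path of $j$ vertices. Incoming edges enter the first vertex of the path. Outgoing edges are distributed along it, at most $s-2$ per vertex. The new DAG $G_1$ has out-degree at most $s-1$ and has $K_1=2jn\lceil\ln n\rceil=o(T)$ vertices.

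Deleting a fraction $24\varepsilon\le1/(64j)$ of these vertices damages at most a $1/64$ fraction of the replacement paths. It therefore leaves a path with at least $D=n^{1-200/d}$ vertices.

**The dataset.** Let $G$ consist of $\lfloor K/K_1\rfloor\ge K/(2K_1)$ disjoint copies of $G_1$, padded with isolated vertices. Use a topological order within each copy as the height, so that $\kappa=1$. Take $Q=\lceil4/\varepsilon\rceil$. For large $T$,

$$
KQ^{K_1}\le p^{-1/2}e^{T/2}\le1/p,
$$

so the dataset is admissible. Lemma 7 gives $L(f)\ge1-\varepsilon$.

**Accurate batches are large.** Suppose $L_w(f)\ge L(f)-\varepsilon$. Then $\bar g\ge\psi(\bar g)\ge1-2\varepsilon$. Call $v$ *weak* if $g_v<2/3$. There are at most $6\varepsilon K$ weak vertices, so at least half of the copies contain at most $24\varepsilon K_1$ of them.

Each such copy has a path of at least $D$ vertices, none of them weak. A vertex $v$ that is not weak has $x_v\ge1$, and $x_v\ge2x_u$ for every edge $u\to v$. The last vertex of the path therefore has $x_v\ge2^{D-1}$. For large $T$,

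$$
|w|\ge\frac K{4K_1}\,2^{D-1}>K\exp\big(T^{1-400/d}\big)\ge K\exp\big(T^{1-C\varepsilon/s}\big).
$$

Every batch of at most the stated size thus has $L_w(f)<L(f)-\varepsilon$. Any sampler supported on such batches has bias greater than $\varepsilon$. ∎

### B.4 Proof of the Lower Bound in Theorem 3(2)

Fix $b\in(0,\beta)$. Choose $\eta>0$, with $1/\eta$ an integer, so that

$$
\psi(b+5\eta)<1-\varepsilon-4\eta.
$$

Then choose an integer $\kappa>1/\eta$ so large that

$$
(b+2\eta)\,\frac{\ln(\eta\kappa)}{\ln(\kappa/\eta)}>b.\tag{5}
$$

Put $Q=\kappa/\eta$ and $h=\lfloor(T-\ln K)/\ln Q\rfloor$, where $T=\ln(1/p)$.

**The dataset.** Take the DAG of Lemma 4 on $h$ vertices. Replace each vertex by a block of $\kappa$ classes and each edge by all edges between the two blocks. The height of a class is the position of its block in a topological order.

The out-degree is $O(\ln T)$, which is eventually at most $s-1$. The graph has $O(T)=o(K)$ vertices, so disjoint copies of it cover all but $o(K)$ classes. Leave the remaining classes isolated. Since $KQ^h\le1/p$, the dataset is admissible. Lemma 7 gives $L(f)\ge1-4\eta$.

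**Small batches have few own pixels.** Let $|w|\le p^{-b}$. For a block $A$, write $X_A=\sum_{v\in A}x_v$. Call $A$ *heavy* if the average of $g_v$ over $A$ exceeds $\eta$. A heavy block has $X_A\ge1$.

If $A'\to A$ and both blocks are heavy, then $g_v\le x_v/X_{A'}$ for all $v\in A$. Summing over $A$ gives $X_A>\eta\kappa X_{A'}$.

Suppose some copy has at least $(b+3\eta)h$ heavy blocks. By Lemma 4, it contains a path of at least $(b+2\eta)h-O(1)$ heavy blocks. Hence

$$
\ln|w|\ge\big((b+2\eta)h-O(1)\big)\ln(\eta\kappa)>bT
$$

for small $p$, by (5). This contradicts $|w|\le p^{-b}$.

Every copy therefore has fewer than $(b+3\eta)h$ heavy blocks, and $\bar g\le b+4\eta+o(1)\le b+5\eta$. By Lemma 7, every batch of size at most $p^{-b}$ satisfies

$$
L(f)-L_w(f)\ge1-4\eta-\psi(b+5\eta)>\varepsilon.
$$

Thus $B^*>p^{-b}$ for all small $p$. Letting $b\uparrow\beta$ completes the proof. ∎
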